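# AN ADIABATIC MULTIPLICATIVE ERGODIC THEOREM FOR ANALYTIC RANDOM DIFFERENCE EQUATIONS

Claude

*Autonomous unpublished manuscript*

We consider products of matrices $A(X_n,U_{n+1})$ along the solutions of

$$X_{n+1}=X_n+af(X_n,U_{n+1}),$$

where the input $(U_n)$ is only assumed to be stationary and ergodic. Let $f$ and $A$ be analytic in the first variable, with integrable bounds. Suppose that the top Lyapunov exponent for frozen $X$ is bounded below and uniformly separated from the second. We prove that, almost surely, the growth rate of the product converges as $a\to0$ to the integral of this exponent along the mean flow, outside a set of initial values and step sizes of density zero. Analyticity cannot be replaced by smoothness, and neither the gap nor the exceptional step sizes can be dispensed with. As an application we obtain a Weyl law, in probability and along step sizes of density one, for discrete Schrödinger operators with a slowly varying complex analytic potential. It holds over every bounded real ergodic background whose Lyapunov exponent vanishes on no interval.

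*Keywords:* Multiplicative ergodic theorem; random difference equations; adiabatic limit; Weyl law.

AMS Subject Classification: Primary 37H15, 60F15; secondary 47B80, 31A05

## 1. Introduction

This paper is concerned with the pair of recursions

$$X^a_{n+1}=X^a_n+af(X^a_n,U_{n+1}),\qquad X_0^a=x\in\mathbb R^d,\tag{1.1}$$

$$Z^a_{n+1}=A(X^a_n,U_{n+1})Z^a_n,\qquad Z_0^a=Z_0\in\mathbb C^q,\tag{1.2}$$

for small $a>0$. Here $(U_n)_{n\in\mathbb Z}$ is a real stationary ergodic process, and $A$ is a measurable function with values in the complex $q\times q$ matrices, $q\ge2$. The function $f$ is measurable and Lipschitz in $x$ with a constant $K$ independent of $u$, and $\mathbb E|f(x,U_1)|<\infty$.

Burton, Dehling and Rösler [4] proved that, almost surely and uniformly for bounded $t$,

$$X^a_{\lfloor t/a\rfloor}(x)\to y(t,x)\qquad\text{as }a\to0,\tag{1.3}$$

where $\dot y=\mathbb Ef(y,U_1)$ and $y(0,x)=x$. By equicontinuity the convergence is also locally uniform in $x$. Their proof rests on a common extension of Birkhoff's theorem and the convergence of Riemann sums: in an ergodic sum with a slowly moving parameter, one may first average with the parameter frozen and then integrate along its path. We ask whether the same is true of Oseledets' theorem.

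Write

$$M^a_{k,l}(x)=A(X^a_{l-1},U_l)\cdots A(X^a_k,U_{k+1}),$$

and denote singular values by $s_1\ge s_2\ge\cdots$. The *frozen exponents* are the almost sure limits

$$\lambda_i(x)=\lim_{n\to\infty}\frac1n\log s_i(M^0_{0,n}(x))\in[-\infty,\infty),$$

and we put $\lambda=\lambda_1$. We make two assumptions, in which $G\subset\mathbb C^d$ is open and $V=G\cap\mathbb R^d$.

**(A)** For every $u$, the functions $f(\cdot,u)$ and $A(\cdot,u)$ extend holomorphically from $V$ to $G$. The suprema of $|f(\cdot,U_1)|$ and $\log^+\|A(\cdot,U_1)\|$ over any compact subset of $G$ are integrable.

**(G)** On $V$, the function $\lambda$ is bounded below and $\lambda_2\le\lambda_1-\gamma$ for some constant $\gamma>0$.

Fix $T>0$ and a compact set $B$ such that $y(t,x)\in V$ for $x\in B$ and $0\le t\le T$. We say that $R^a(x)$ tends to zero *in density* if, for every $\varepsilon>0$,

$$\frac1b\int_0^b\operatorname{Leb}\{x\in B:|R^a(x)|>\varepsilon\}\,da\to0\qquad\text{as }b\to0.$$

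**Theorem 1.1.** *Assume* (A) *and* (G). *Then, almost surely,*

$$\Delta^a(x):=\max_{0\le k\le l\le T/a}\left|a\log\|M^a_{k,l}(x)\|-\int_{ak}^{al}\lambda(y(t,x))\,dt\right|$$

*tends to zero in density.*

For constant input, statements of this kind are adiabatic theorems for non-unitary evolutions, see e.g. [13]. For random input, perturbed or non-stationary products have been controlled by means of invariant cones [15], added absolutely continuous noise [12], or independence or a Markov property together with irreducibility conditions [6, 8]. Theorem 1.1 needs none of these, nor invertibility. The difficulty is the lower bound. A gap between exponents does not give a dominated splitting, and without one, arbitrarily small perturbations can destroy all growth [3]. We know of no earlier result that covers arbitrary ergodic inputs under a gap condition.

The direction of $Z^a_n$ also adapts to the moving parameter. For $\xi\in V$, the top left singular line of $M^0_{n-\ell,n}(\xi)$ converges almost surely as $\ell\to\infty$. This follows from Oseledets' theorem [16] for the adjoint matrices in reversed time. Call the limit $e_n(\xi)$. Let $\operatorname{dist}$ denote the sine of the angle between two lines, taken to be $1$ if one of them is undefined.

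**Theorem 1.2.** *Assume* (A) *and* (G). *Then, almost surely,*

$$\max_{n\le T/a}\left|a\log|Z^a_n|-\int_0^{an}\lambda(y(t,x))\,dt\right|\quad\text{and}\quad a\sum_{0\le n\le T/a}\operatorname{dist}\big(Z^a_n,e_n(y(an,x))\big)$$

*tend to zero in density, where $(x,Z_0)$ now ranges over the product of $B$ and the unit sphere.*

When the slow path is prescribed, as in Proposition 2.1 of [4], there is a version without averaging over the initial value.

**Theorem 1.3.** *Let $d=1$, $f\equiv1$ and $X^a_n=na$. Assume* (A) *and* (G) *with $V\supset[S,T]$, where $0\le S<T$. Then there is a non-random set of step sizes, of Lebesgue density one at $0+$, along which*

$$\max_{S\le ak\le al\le T}\left|a\log\|M^a_{k,l}\|-\int_{ak}^{al}\lambda(t)\,dt\right|\to0\quad\text{in probability}.$$

This has a consequence in spectral theory. Let $U_1$ be bounded. Let $\nu$ be the density of states and $\mathcal L(E)\ge0$ the Lyapunov exponent of the operator $\psi\mapsto\psi_{n+1}+\psi_{n-1}+U_n\psi_n$. They are related by the Thouless formula [5],

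$$\mathcal L(E)=\int\log|E-E'|\,d\nu(E'),\qquad E\in\mathbb C.\tag{1.4}$$

Let $W$ be a complex-valued function, analytic near $[0,1]$. Denote by $H^a$ the tridiagonal matrix with off-diagonal entries $1$ and diagonal entries $U_{k+1}+W(ka)$, $0\le k<\lfloor1/a\rfloor$.

**Theorem 1.4.** *Let $U_1$ be bounded, let $W$ be analytic, and suppose that $\mathcal L$ does not vanish identically on any real interval. Then, as $a\to0$ along a non-random set of density one, the empirical eigenvalue distribution of $H^a$ converges weakly in probability to the image of $d\nu(E)\,dt$ on $\mathbb R\times[0,1]$ under $(E,t)\mapsto E+W(t)$.*

For real $W$ this is standard. For complex $W$ the matrix is not normal, and the conclusion fails when $U\equiv0$ and $W(t)=it$ (Example 6.3). Weyl laws for non-normal operators are usually obtained by adding independent random perturbations [2, 9]. Theorem 1.4 also covers deterministic backgrounds. By Kotani's theorem [11], it applies to every aperiodic ergodic input with finitely many values, such as the Fibonacci and Thue–Morse sequences. It applies whenever the background has nowhere dense spectrum, and hence to the almost Mathieu potential with any irrational frequency and nonzero coupling [1].

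**Remark 1.5.** Theorem 1.1 can be applied to exterior powers of $A$. If $j<q$, and on $V$ the exponent $\lambda_j$ is bounded below and $\lambda_{j+1}\le\lambda_j-\gamma$, it gives the growth of $s_1\cdots s_j$ as the integral of $\lambda_1+\dots+\lambda_j$. We do not know whether the almost sure statement holds for each fixed initial value.

**Example 1.6.** Let $f\equiv1$ and $A(x)=\operatorname{diag}(e^x,e^{-x})$, so that $\lambda(x)=|x|$. Then $a\log\|M^a_{0,\lfloor T/a\rfloor}\|$ tends to $|\int_0^T(x+t)\,dt|$. This is smaller than $\int_0^T|x+t|\,dt$ if $x<0<x+T$. Thus the theorem can fail when the gap closes at a single point. In Section 6 we show that exceptional step sizes do occur, and that $C^\infty$ dependence on $x$ is not enough.

In the learning algorithms that motivated [4], $X^a_n$ is a vector of weights. Equation (1.2) then describes a signal passed through a recurrent linear layer while the weights are being trained, provided the signal does not enter the weight updates. Whether it explodes or dies out is decided by the integral of the frozen exponent along the mean path.

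The proof combines subharmonicity, which was brought into the subject by Herman [10] and by Craig and Simon [5], with the avalanche principle of Goldstein and Schlag [7]. These tools are usually applied to a phase or an energy. We apply them to a *complex step size*. The frozen product then sits at the centre of a disc on which it is nearly maximal, and this forces most nearby products to be nearly maximal too. Lemma 2.4 shows that the resulting exceptional sets can be summed along the path, even though $\lambda$ may be discontinuous.

## 2. Preliminary Results

We assume (A) throughout. The function $\lambda$ is defined on all of $G$, where it is the decreasing limit of $2^{-j}\mathbb E\log\|M^0_{0,2^j}(\cdot)\|$. It is therefore upper semicontinuous and plurisubharmonic, with the value $-\infty$ allowed. We begin with the upper bound, which follows from the usual blocking argument for subadditive processes.

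**Proposition 2.1.** *Almost surely, the following holds for every compact $\Gamma\subset G$, every real $c>\max_\Gamma\lambda$ and every $R>0$. As $n\to\infty$,*

$$\log\|A(\xi_l,U_l)\cdots A(\xi_{k+1},U_{k+1})\|\le c(l-k)+o(n),\tag{2.1}$$

*uniformly over $-n\le k\le l\le n$ and over all sequences in $\Gamma$ with $\sum|\xi_{j+1}-\xi_j|\le R$.*

**Proof.** It suffices to treat rational $c$. For a closed ball $\beta\subset G$ with rational centre and radius, let $\Phi_{k,l}$ be the supremum of the left side of (2.1) over all $\xi_j\in\beta$. This process is stationary and subadditive.

Suppose that $\mathbb E\Phi_{0,\ell}<c\ell$ for some $\ell$. Truncating $\Phi_{j,j+\ell}/\ell$ from below, we obtain integrable stationary variables $\phi_j$ with mean less than $c$. Averaging over the $\ell$ ways of cutting $[k,l]$ into blocks of length $\ell$ gives

$$\Phi_{k,l}\le\sum_{j=k}^{l-\ell}\phi_j+2\ell\max_{|j|\le n}\Phi^+_{j-1,j}\le c(l-k)+o(n),$$

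by Birkhoff's theorem. Only countably many null sets are involved.

By continuity of $A$ and Fatou's lemma, each point of $\Gamma$ is interior to a ball with this property. Choose a finite cover by such balls. A sequence of variation at most $R$ splits into a bounded number of consecutive pieces, each contained in one ball of the cover. Adding the estimates for the pieces proves (2.1). □

**Corollary 2.2.** *Let $\lambda$ be bounded below on $V$. Almost surely, for every $x$ and $T'$ with $y([0,T'],x)\subset V$,*

$$a\log\|M^a_{k,l}(x)\|\le\int_{ak}^{al}\lambda(y(t,x))\,dt+o(1)$$

*as $a\to0$, uniformly over $0\le k\le l\le T'/a$. Under* (G), *the same holds with $\wedge^2M^a_{k,l}$ on the left and $2\lambda-\gamma$ on the right.*

**Proof.** The function $\lambda\circ y$ is bounded and upper semicontinuous. Hence there is a step function $g$ with $\int(g-\lambda\circ y)$ arbitrarily small whose value on each step exceeds the maximum of $\lambda\circ y$ on the closed step. This value still exceeds the maximum of $\lambda$ on a compact neighbourhood of the corresponding arc. By (1.3) the process stays in that neighbourhood during the step, and by Birkhoff's theorem its variation is bounded. Now apply Proposition 2.1. For $\wedge^2A$, whose top exponent is $\lambda_1+\lambda_2$, use $2g-\gamma$ in place of $g$. □

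We next need some potential theory. Let $v\le0$ be subharmonic on $\{|z|<4\}$, with $v(0)\ge-m$. The Riesz decomposition and Harnack's inequality [14] give

$$v(z)=\int\log|z-\zeta|\,d\sigma(\zeta)+v_*(z),\qquad\sigma(\mathbb C)+|v_*(z)|+|\nabla v_*(z)|\le Cm\tag{2.2}$$

for $|z|\le2$. Here $\sigma$ is the Riesz measure of $v$ restricted to $\{|\zeta|\le3\}$, and $C$ is an absolute constant. The next lemma is a weak form of Cartan's estimate.

**Lemma 2.3.** *For $v$ as above and $H>0$,*

$$\operatorname{Leb}\{t\in[-1,1]:v(t)<-H\}\le C(m/H)^2.\tag{2.3}$$

*If $v=\log|\varphi|$ with $\varphi$ holomorphic, and $\Sigma\subset[-1,1]$ is $\rho$-separated with $\rho\le1$, then*

$$\rho\,\#\{t\in\Sigma:v(t)<-H\}\le C(m/H)^2+C\rho m.\tag{2.4}$$

**Proof.** By (2.2) and Minkowski's inequality, $\int_{-2}^2v^2\le Cm^2$. This proves (2.3).

In the second case $\sigma$ counts at most $Cm$ zeros, and at most $Cm$ points of $\Sigma$ lie within $\rho$ of one of them. For any other $t\in\Sigma$ and any real $t'$ with $|t'-t|\le\rho/2$, we have $|t'-\zeta|\le2|t-\zeta|$ at each of these zeros. Hence $|v(t)|\le|v(t')|+Cm$. Integrating over $t'$ gives $\rho\sum v(t)^2\le Cm^2$, where the sum runs over these remaining points. □

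For $\xi\in V$ and small $r$, put

$$w_r(\xi)=\max\{\lambda(\zeta):\zeta\in\mathbb C^d,\ |\zeta-\xi|\le r\}-\lambda(\xi).$$

**Lemma 2.4.** *If $\lambda$ is bounded below on $V$ and $Q\subset V$ is compact, then, as $r\to0$,*

$$\int_Qw_r(\xi)^2\,d\xi=O\big(r/\log(1/r)\big).$$

**Proof.** After covering $Q$ by small cubes, rescaling and subtracting a constant, we may assume that $Q=[-1,1]^d$, that $\lambda\le0$ on the polydisc of radius $6$, and that $\lambda\ge-m$ at the real points of this polydisc.

Let $v_i(\xi)$ be the maximum of $\lambda$ when each of the first $i$ coordinates of $\xi$ is moved by a complex number of modulus at most $r$. These functions are plurisubharmonic, and

$$\lambda=v_0\le v_1\le\dots\le v_d\le0,\qquad w_r\le\sum_{i=1}^d(v_i-v_{i-1}).$$

Fix real values for all coordinates except the $i$th, and apply (2.2) to $v_{i-1}$ as a function of the remaining coordinate. For $t\in[-1,1]$ we get

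$$v_i(t)-v_{i-1}(t)\le\int\log\Big(1+\frac r{|t-\zeta|}\Big)d\sigma(\zeta)+Cr.$$

The region $|\zeta-t|>r^{1/4}$ contributes $O(r^{3/4})$. Since $v_{i-1}(t)\ge-m$, formula (2.2) also shows that

$$\sigma\{|\zeta-t|\le r^{1/4}\}\le C/\log(1/r).$$

The Cauchy–Schwarz inequality therefore yields

$$(v_i(t)-v_{i-1}(t))^2\le\frac C{\log(1/r)}\int\log^2\Big(1+\frac r{|t-\zeta|}\Big)d\sigma(\zeta)+Cr^{3/2}.$$

For each $\zeta$, the squared logarithm has integral at most $Cr$ with respect to $t$. All constants are uniform in the other coordinates, so the lemma follows by integration. □

We now compare moving and frozen products over a short interval of slow time. Fix a compact $Q\subset V$ and a compact complex neighbourhood $Q'\subset G$ of $Q$. Put

$$\kappa=9+8\,\mathbb E\sup_{Q'}|f(\cdot,U_1)|.$$

Let $\eta>0$, and let $\delta>0$ be so small that the closed $2\kappa\delta$-neighbourhood of $Q$ lies in $Q'$. Write $w=w_{\kappa\delta}+\delta$. If $\lambda$ is bounded below on $V$, Lemma 2.4 gives

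$$\varepsilon(\delta):=\frac1\delta\int_Qw^2\to0\qquad\text{as }\delta\to0.\tag{2.5}$$

Restart (1.1) at time $k$ from $\xi\in Q$, with complex step size $z/L$, and run it for $2L$ steps. Let $N_{k,L}(\xi,z)$ be the product of the corresponding $2L$ matrices. We call $(\xi,z)\in Q\times[0,\delta]$ *bad at time $k$* if this product is undefined or if

$$\log\|N_{k,L}(\xi,z)\|<2L\big(\lambda(\xi)+w(\xi)-\eta\big).$$

**Proposition 2.5.** *Fix an integer $j\ge0$ and $\xi\in Q$ with $\lambda(\xi)>-\infty$. Almost surely, for all large $L$, there is a holomorphic function $\varphi$ on $\{|z|<4\delta\}$ such that*

$$|\varphi|\le1,\qquad\log|\varphi(0)|\ge-4Lw(\xi),$$

*and $\log|\varphi(z)|<-2\eta L$ whenever $(\xi,z)$ is bad at time $jL$.*

**Proof.** By Birkhoff's theorem, for large $L$,

$$\frac{4\delta}L\sum_{n=jL+1}^{(j+2)L}\sup_{Q'}|f(\cdot,U_n)|<\kappa\delta.$$

By induction, the restarted path is then defined and holomorphic for $|z|<4\delta$, and its variation is less than $\kappa\delta$. Proposition 2.1, applied to the ball of radius $\kappa\delta$ about $\xi$, shows that for large $L$

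$$\log\|N_{jL,L}(\xi,z)\|\le2L(\lambda(\xi)+w(\xi)),\qquad|z|<4\delta.$$

At $z=0$ the product is frozen, and so

$$\log\|N_{jL,L}(\xi,0)\|\ge\log\|M^0_{0,(j+2)L}(\xi)\|-\log\|M^0_{0,jL}(\xi)\|\ge2L(\lambda(\xi)-\delta)$$

for large $L$. Choose unit vectors $p,p'$ with $\langle N_{jL,L}(\xi,0)p,p'\rangle=\|N_{jL,L}(\xi,0)\|$. Since $\delta\le w(\xi)$, the function

$$\varphi(z)=e^{-2L(\lambda(\xi)+w(\xi))}\langle N_{jL,L}(\xi,z)p,p'\rangle$$

has the required properties. □

The last lemma is a simple form of the avalanche principle [7]. We include a proof that allows singular matrices.

**Lemma 2.6.** *Let $0<\theta\le1$, and let $P_0,\dots,P_J$ be nonzero matrices with*

$$s_2(P_j)\le\frac{\theta^2}{16}s_1(P_j),\qquad\|P_{j+1}P_j\|\ge\theta\|P_{j+1}\|\,\|P_j\|$$

*for all relevant $j$. Then $\|P_J\cdots P_0\|\ge(\theta/2)^J\prod_j\|P_j\|$.*

**Proof.** Normalize $\|P_j\|=1$ and put $\tau=\theta^2/16$. The singular value decomposition gives $P_j=u_jv_j^*+R_j$, with unit vectors $u_j,v_j$, with $\|R_j\|\le\tau$, and with the range of $R_j$ orthogonal to $u_j$. The second hypothesis implies $|\langle u_j,v_{j+1}\rangle|\ge\theta-2\tau$.

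If $p$ is a unit vector with $|\langle p,v_j\rangle|\ge\theta/2$, then $|P_jp|\ge\theta/2$ and, for $j<J$,

$$\frac{|\langle P_jp,v_{j+1}\rangle|}{|P_jp|}\ge\frac{\theta-2\tau-2\tau/\theta}{1+2\tau/\theta}\ge\frac\theta2.$$

Start with $p=v_0$, for which $|P_0p|=1$, and iterate. □

## 3. Proof of Theorem 1.1

Choose $T'>T$ and a compact set $Q\subset V$ whose interior contains $y(t,x)$ for all $x\in B$ and $0\le t\le T'$. Fix a rational $\eta\in(0,\gamma/16)$ and a small rational $\delta<(T'-T)/2$. Constants $C$ will not depend on $\eta$ or $\delta$.

Consider $a\in[b/2,b]$ with $b$ small, and put

$$L=\lfloor\delta/b\rfloor,\qquad J=\lceil T/(aL)\rceil.$$

Then $\delta/3\le aL\le\delta$, $J\le C/\delta$ and $(J+1)aL<T'$. Call $(x,a)\in B\times[b/2,b]$ *exceptional* if $(X^a_{jL}(x),aL)$ is bad at time $jL$ for some $0\le j<J$.

We first estimate the measure of the exceptional set. By Fubini's theorem, almost surely the conclusion of Proposition 2.5 holds for all $j$ and almost all $\xi\in Q$. Apply (2.3) to $\log|\varphi(\delta\,\cdot)|$, with $m=4Lw(\xi)$ and $H=2\eta L$. For large $L$, the set of $z$ for which $(\xi,z)$ is bad at time $jL$ has measure at most $C\delta w(\xi)^2/\eta^2$. This measure never exceeds $\delta$, so Fatou's lemma gives

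$$\limsup_{L\to\infty}\operatorname{Leb}\{(\xi,z)\text{ bad at time }jL\}\le C\delta^2\varepsilon(\delta)/\eta^2.$$

For $n\le T'/a$ and small $a$ we have

$$|X^a_n(x)-X^a_n(x')|\ge(1-aK)^n|x-x'|\ge e^{-2KT'}|x-x'|.$$

Taking preimages under $(x,a)\mapsto(X^a_{jL}(x),aL)$ therefore multiplies measures by at most $C/L\le Cb/\delta$. Summing over the at most $C/\delta$ values of $j$, we obtain

$$\limsup_{b\to0}\frac1b\operatorname{Leb}\{(x,a)\text{ exceptional}\}\le C\varepsilon(\delta)/\eta^2.\tag{3.1}$$

Now let $(x,a)$ be non-exceptional. For $0\le j\le J$ put

$$P_j=M^a_{jL,(j+1)L}(x),\qquad\Lambda_j=\frac1a\int_{jaL}^{(j+1)aL}\lambda(y(t,x))\,dt.$$

By (1.3), for $jaL\le t\le(j+2)aL$ the point $y(t,x)$ lies within $\kappa\delta$ of $\xi=X^a_{jL}(x)\in Q$. Hence $\lambda(y(t,x))\le\lambda(\xi)+w(\xi)$, and we get

$$\log\|P_{j+1}P_j\|\ge\Lambda_j+\Lambda_{j+1}-2\eta L.\tag{3.2}$$

If $b$ is smaller than some $b_0(x)>0$, Corollary 2.2 gives

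$$\log\|P_j\|\le\Lambda_j+\eta L,\qquad\log\|{\wedge^2}P_j\|\le2\Lambda_j-(\gamma-\eta)L.\tag{3.3}$$

Together, (3.2) and (3.3) imply $\log\|P_j\|\ge\Lambda_j-3\eta L$, and then

$$\frac{s_2(P_j)}{s_1(P_j)}\le e^{-(\gamma-7\eta)L},\qquad\frac{\|P_{j+1}P_j\|}{\|P_{j+1}\|\,\|P_j\|}\ge e^{-4\eta L}.$$

Since $\gamma>16\eta$, Lemma 2.6 applies for large $L$ with $\theta=e^{-4\eta L}$. It yields

$$a\log\|M^a_{0,(J+1)L}(x)\|\ge\int_0^{(J+1)aL}\lambda(y(t,x))\,dt-8\eta T'.$$

For $0\le k\le l\le T/a$, factor this product as $M^a_{l,(J+1)L}M^a_{k,l}M^a_{0,k}$ and bound the two outer factors by Corollary 2.2. This gives the lower bound for $M^a_{k,l}$, while the corollary itself gives the upper bound. After decreasing $b_0(x)$, we conclude that $\Delta^a(x)\le9\eta T'$.

By (3.1) and dominated convergence in $x$,

$$\limsup_{b\to0}\frac1b\operatorname{Leb}\{(x,a)\in B\times[b/2,b]:\Delta^a(x)>9\eta T'\}\le C\varepsilon(\delta)/\eta^2.$$

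The left side does not depend on $\delta$, so it vanishes by (2.5). Summing over dyadic ranges of $a$ and letting $\eta\to0$ proves the theorem. □

## 4. Proofs of Theorems 1.2 and 1.3

**Proof of Theorem 1.2.** Let $N=\lfloor T/a\rfloor$. The unit vectors $Z_0$ with $|Z^a_N|<a\|M^a_{0,N}\|$ form a set whose measure tends to zero, uniformly in the matrix. For all other $Z_0$, the inequalities

$$|Z^a_N|/\|M^a_{n,N}\|\le|Z^a_n|\le\|M^a_{0,n}\|$$

bound the first quantity in the theorem by $2\Delta^a(x)+a\log(1/a)$. The first assertion thus follows from Theorem 1.1.

For the second, keep $Q$ and $Q'$ as in Section 3 and fix $\eta>0$. Given $\ell$ and a small $\rho$, call $(\xi,n)$ *regular* if every product

$$P=A(\xi_n,U_n)\cdots A(\xi_{n-\ell+1},U_{n-\ell+1}),\qquad|\xi_j-\xi|\le\rho,$$

satisfies $\log\|P\|<\ell(\lambda(\xi)+\eta)$ and $s_2(P)<e^{-\gamma\ell/2}s_1(P)$, and has its top left singular line at distance less than $\eta$ from $e_n(\xi)$. These are open conditions on $P$. For each $\xi\in Q$, the probability of regularity therefore tends to one if first $\rho\to0$ and then $\ell\to\infty$.

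The variables

$$\Psi_n=1+\sup_Q|\lambda|+\frac1\ell\sum_{j=n-\ell+1}^n\sup_{Q'}\log^+\|A(\cdot,U_j)\|$$

are uniformly integrable in $\ell$. We can thus fix $\ell$ and $\rho$ with $e^{-\gamma\ell/4}<\eta$ and

$$\mathbb E\big[\Psi_0\operatorname{Leb}\{\xi\in Q:(\xi,0)\text{ is not regular}\}\big]<\eta^2.$$

The maps $x\mapsto y(t,x)$, $t\le T$, are uniformly bi-Lipschitz. By Birkhoff's theorem and Markov's inequality, almost surely for all small $a$,

$$a\sum_{n=\ell}^N\Psi_n\,\mathbf 1\{(y(an,x),n)\text{ is not regular}\}\le\eta\tag{4.1}$$

outside a set of $x$ of measure at most $C\eta$.

Suppose that (4.1) holds and that the first quantity in the theorem is at most $\eta$. Put

$$d_n=\frac1\ell\log\frac{\|M^a_{n-\ell,n}\|\,|Z^a_{n-\ell}|}{|Z^a_n|}\ge0.$$

The upper limit of the Riemann sums of a bounded upper semicontinuous function is at most its integral. By (1.3) and (4.1), it follows that for $a<a_0(x)$

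$$\frac a\ell\sum_{n=\ell}^N\log\|M^a_{n-\ell,n}\|\le\int_0^T\lambda(y(t,x))\,dt+C\eta.$$

The other terms in $\sum d_n$ telescope, and we obtain $a\sum d_n\le C\eta$. Hence all but $C\eta/a$ of the indices $n$ have $(y(an,x),n)$ regular and $d_n\le\gamma/4$.

For such $n$, the distance from $Z^a_n$ to the top left singular line of $P=M^a_{n-\ell,n}$ is at most

$$s_2(P)\,|Z^a_{n-\ell}|/|Z^a_n|\le e^{-\gamma\ell/2}e^{\ell d_n}<\eta.$$

Its distance to $e_n(y(an,x))$ is thus at most $2\eta$. The second quantity in the theorem is therefore at most $C\eta$, and $\eta$ was arbitrary. □

**Proof of Theorem 1.3.** Let $Q\subset V$ be a compact interval containing $[S,T]$ in its interior. The proof of Corollary 2.2 applies on all of $Q$, including negative times. Take $\eta,\delta,b,L$ as in Section 3, and consider the integers $k$ with $S/a-L<k\le T/a$. Call $k$ bad if $(ak,aL)$ is bad at time $k$.

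Suppose that some residue class modulo $L$ contains no bad $k$. We can then use this class to cut the product into blocks, and the argument starting from (3.2) bounds the error in the theorem by $C\eta$, once $b$ is below an almost surely positive threshold. A larger error thus requires at least $L$ bad integers.

Let $p_L(\xi,z)$ be the probability that $(\xi,z)$ is bad at time $0$. By stationarity and Markov's inequality, it suffices to show that

$$\lim_{\delta\to0}\limsup_{b\to0}\frac1{bL}\int_{b/2}^b\sum_kp_L(ak,aL)\,da=0.\tag{4.2}$$

Indeed, the expectation of the error, truncated at $1$, then has averages over $(0,b)$ that tend to zero. It consequently tends to zero along a set of density one.

For small $\delta$, terms with $|k|\le L$ occur only if $S=0$. For these we repeat the proof of Proposition 2.5 with the function $z\mapsto N_{0,L}(zk/L,z)$. For $|z|<4\delta$ its path stays within $12\delta$ of the origin, and for $z=0$ it is frozen there. Put $w'=w_{2\kappa\delta}(0)+\delta$, and note that $\lambda(\xi)+w(\xi)\le\lambda(0)+w'$ for $|\xi|\le\delta$. We obtain the conclusion of the proposition, with $w'$ in place of $w(\xi)$, for the pairs $(zk/L,z)$ and simultaneously for all these $k$. By (2.3), their contribution to the upper limit in (4.2) is at most $C(w'/\eta)^2$. This tends to zero with $\delta$, by upper semicontinuity of $\lambda$.

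In the terms with $k>L$ we substitute $\xi=ak\ge\delta/3$. Their contribution is at most

$$\frac C\delta\int_{Q\cap[\delta/3,\infty)}\frac b\xi\,\mathbb E\,\#\{k\in[\xi/b,2\xi/b]:(\xi,\xi L/k)\text{ is bad at time }0\}\,d\xi.$$

For fixed $\xi$, the points $\xi L/(k\delta)$ lie in $[0,1]$ and are $\rho$-separated with $\rho=b/(8\xi)$. By Proposition 2.5 and (2.4), almost surely for small $b$ the number of bad points, multiplied by $\rho$, is at most

$$Cw(\xi)^2/\eta^2+C\delta w(\xi)/\xi.$$

This product is also bounded by an absolute constant. By Fatou's lemma and the Cauchy–Schwarz inequality, the upper limit is at most

$$C\frac{\varepsilon(\delta)}{\eta^2}+C\int_{Q\cap[\delta/3,\infty)}\frac{w(\xi)}\xi\,d\xi\le C\frac{\varepsilon(\delta)}{\eta^2}+C\varepsilon(\delta)^{1/2}.$$

Now (4.2) follows from (2.5). □

## 5. Proof of Theorem 1.4

For $E\in\mathbb C$ take $X^a_n=na$ and

$$A(t,u)=\begin{pmatrix}E-W(t)-u&-1\\1&0\end{pmatrix}.$$

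Then $\lambda_1(t)=-\lambda_2(t)=\mathcal L(E-W(t))$. For an interval $I\subset[0,1]$, let $P_I$ be the product over the corresponding steps, and put

$$u^a_I(E)=a\log\|P_I\|,\qquad\Lambda_I(E)=\int_I\mathcal L(E-W(t))\,dt.$$

The functions $u^a_I$ are subharmonic and locally uniformly bounded. For a disc $O$, we say that random functions $R^a(E)$ *tend to zero on $O$* if

$$\frac1b\int_0^b\mathbb E\int_O\min(1,|R^a(E)|)\,dE\,da\to0,$$

where $dE$ is area. By Corollary 2.2, $(u^a_I-\Lambda_I)^+$ tends to zero on every disc.

Except for finitely many values of $\operatorname{Im}E$, the curve $E-W(t)$ has its endpoints off the real axis and meets that axis finitely often and transversally. Near such an $E$, choose a small disc $O$ and a partition of $[0,1]$ into intervals $I_0,\dots,I_J$, $J\ge1$, with the following property. For all energies in $O$, the intervals $I_0$ and $I_J$ contain no crossing, and each $I=I_j\cup I_{j+1}$ contains either no crossing or a single transversal crossing in its interior.

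We claim that $u^a_I-\Lambda_I$ tends to zero on $O$ for each of these double intervals $I$. By (1.4), $\mathcal L$ is continuous and positive off the real axis. If $I$ contains no crossing, the claim follows from Theorem 1.3 and dominated convergence.

Otherwise let $e(E)\in\mathbb R$ be the point of crossing. Since $\mathcal L(e)\ge0$, the function $\log|e-\cdot|$ is $\nu$-integrable. Dominated convergence in (1.4) shows that $\mathcal L$ is continuous at $e$ along any transversal curve. Thus (G) holds near $I$ whenever $\mathcal L(e(E))>0$. On each horizontal line the map $E\mapsto e(E)$ is a translation. By our hypothesis, Theorem 1.3 therefore applies at a dense set of energies in $O$.

In this case $W$ is not constant, so $\operatorname{Leb}\{t:|W(t)-E|<r\}\le Cr^c$ uniformly in $E$, for some $c>0$. It follows that $\int_I\log|E-W(t)|\,dt$ is continuous in $E$, and by (1.4) so is $\Lambda_I$. Given $\eta>0$, cover $O$ by finitely many discs $O_i$ with centres $E_i$ in the dense set, on each of which $\Lambda_I$ varies by at most $\eta$. We can do so with total area bounded independently of $\eta$. By subharmonicity,

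$$\int_{O_i}|u^a_I-\Lambda_I|\le\operatorname{area}(O_i)\big(\eta+\Lambda_I(E_i)-u^a_I(E_i)\big)+2\int_{O_i}(u^a_I-\Lambda_I)^+.$$

Sum over $i$, take expectations, average over $a\in(0,b)$, and let first $b$ and then $\eta$ tend to zero. This proves the claim.

We now pass to determinants. With $\Pi=\operatorname{diag}(1,0)$ we have

$$|\det(E-H^a)|=\|\Pi P_{I_J}\cdots P_{I_0}\Pi\|.$$

Let $I=I_0$ or $I_J$. The upper left entry of $P_I$ is the determinant of the corresponding block of $E-H^a$. Up to sign, the other entries are the determinants obtained by deleting the first index, the last index, or both. The imaginary parts of this block and of its principal submatrices are definite, uniformly in $a$, so their inverses are bounded. Cramer's rule gives

$$\|P_{I_0}\Pi\|\ge c(E)\|P_{I_0}\|,\qquad\|\Pi P_{I_J}\|\ge c(E)\|P_{I_J}\|$$

with $c(E)>0$.

Suppose that $u^a_{I_j}\le\Lambda_{I_j}+\eta$ for all $j$, and that $u^a_I\ge\Lambda_I-\eta$ for all double intervals. Then $u^a_{I_j}\ge\Lambda_{I_j}-2\eta$. Moreover $\Lambda_{I_j}(E)>0$ and $\det P_{I_j}=1$. For small $\eta$ and $a$, Lemma 2.6 therefore applies to $\Pi,P_{I_0},\dots,P_{I_J},\Pi$ with $\theta=e^{-3\eta/a}$. Together with the claim and the upper bounds, it shows that

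$$p_a(E):=\frac1{\lfloor1/a\rfloor}\log|\det(E-H^a)|$$

satisfies $p_a-\Lambda_{[0,1]}\to0$ on $O$. Countably many such discs cover almost all of $\mathbb C$.

The functions $p_a$ are logarithmic potentials of probability measures supported in a fixed disc, so they are uniformly bounded in $L^2_{\rm loc}$. Hence $p_a\to\Lambda_{[0,1]}$ in $L^1_{\rm loc}$, in probability, along a non-random set of density one. By (1.4), $\Lambda_{[0,1]}$ is the potential of the measure named in the theorem. Taking Laplacians completes the proof. □

## 6. Counterexamples

In the first two examples $f\equiv1$ and $A$ takes values in $SL_2(\mathbb R)$. As in the argument of Mañé and Bochi [3], rare rotations exchange the expanding and contracting directions. Here the rotations are arranged to be invisible when $x$ is frozen.

Let $D=\operatorname{diag}(e,e^{-1})$, and let $R(\vartheta)$ be the rotation by $\vartheta$. The input takes countably many values, which we identify with the corresponding matrix functions of $x$ and call letters. Let $\mathcal P_0$ be the word consisting of the single letter $D$. Given $\mathcal P_{k-1}$, of length $h_{k-1}$, we shall choose $\ell_k\ge h_{k-1}$ and a word $\mathcal W_k$ of at most $2\ell_k$ rotations whose frozen product is the identity. Define $\mathcal P_k$ to be

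$$n_k=\lceil2^{k+2}\ell_k/h_{k-1}\rceil$$

copies of $\mathcal P_{k-1}$ followed by $\mathcal W_k$. Then $2^{k+2}\ell_k\le h_k\le2^{k+3}\ell_k$.

This rank-one cutting and stacking construction defines a stationary ergodic input. The letter $D$ has frequency at least $1/2$, and so $\lambda_1=-\lambda_2\ge1/2$ is constant. In particular (G) holds. Each stage will also produce a step size $a_k$, and we always take $\ell_{k+1}\ge1/a_k$. With probability tending to one, the first $2/a_k$ inputs then lie within a run of consecutive copies of $\mathcal P_k$. Call this event $\Omega_k$.

**Example 6.1 (exceptional step sizes).** Let $\mathcal W_k$ consist of $\ell_k$ letters $R(-x)$ followed by $\ell_k$ letters $R(x)$. There are only three letters, and (A) holds. At step size $a$, the product over $\mathcal P_k$ does not depend on the starting point and equals

$$S_k(a)=R(a\ell_k^2)S_{k-1}(a)^{n_k}.$$

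Since $S_{k-1}(0)$ is a positive power of $D$, we can choose $\ell_k\ge4^k$ so large that $\operatorname{tr}S_{k-1}>2$ on $[0,\pi/\ell_k^2]$. Then $\operatorname{tr}S_k$ changes sign on this interval, and so vanishes at some $a_k$. Thus $S_k(a_k)^2=-I$. On $\Omega_k$, for every $x$,

$$a_k\log\|M^{a_k}_{0,\lfloor1/a_k\rfloor}(x)\|\le3a_kh_k\to0,$$

although the integral of $\lambda$ is at least $1/2$. The exceptional step sizes in Theorems 1.1 and 1.3 therefore cannot be removed.

**Example 6.2 (smooth dependence).** Put $\alpha=1/100$. Let $\psi_k$ be a smooth function with $\psi_k(t+1)=\psi_k(t)+1$ that equals $\lfloor t\rfloor$ at distance at least $\alpha2^{-k}$ from the integers. Choose an integer $q_k\ge4^k$ with

$$2^{k+4}\sum_{j<k}q_j\le\alpha q_k.$$

Then choose $m_k$ so large that the derivatives of orders $1,\dots,k$ of

$$\phi_k(x)=\frac\pi{2m_k}\psi_k(q_kx)$$

are bounded by $1$. Finally take $\ell_k\ge m_k/\alpha$ and $a_k=1/(q_k\ell_k)$. Let $\mathcal W_k$ consist of $m_k$ letters $R(-\phi_k)$, then $\ell_k-m_k$ identity matrices, and then $m_k$ letters $R(\phi_k)$. Every derivative of $A$ is bounded uniformly in $x$ and $u$.

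Let $(1-\alpha)a_k\le a\le a_k$. If a copy of $\mathcal W_k$ starts at a position $\xi$ with $q_k\xi$ at distance at least $3\alpha$ from the integers, its product is exactly $R(\pi/2)$. Consider two consecutive copies of $\mathcal P_k$. Their product is $-I$ if this condition holds for both copies of $\mathcal W_k$, and if every $\phi_j$ with $j<k$ is constant on the interval traversed. That interval has length at most $2^{k+4}/q_k$. For $x$ uniform in $[0,1]$, the first condition fails with probability at most $12\alpha$ and the second with probability at most $3\alpha$.

Consequently, on $\Omega_k$,

$$\int_0^1a\log\|M^a_{0,\lfloor1/a\rfloor}(x)\|\,dx\le15\alpha+o(1).$$

For large $k$ the integrand is thus at most $1/3$ for at least half of all $x$, while the integral of $\lambda$ is at least $1/2$. Almost surely $\Omega_k$ occurs infinitely often, so the conclusion of Theorem 1.1 fails almost surely.

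**Example 6.3 (no background potential).** Let $U\equiv0$ and $W(t)=it$. For

$$F(s)=\begin{pmatrix}s&-1\\1&0\end{pmatrix}$$

one checks that $F(s)F(0)F(-s)=-F(0)$. At $E=iaj$, with $j$ an integer, the factors placed symmetrically about step $j$ therefore cancel. If $aj$ lies in $I=[\frac12-\tau,\frac12+\tau]$, this gives

$$p_a(iaj)\le2\tau\log2+o(1).\tag{6.1}$$

Suppose that the conclusion of Theorem 1.4 held along some sequence $a\to0$. The limit measure gives no mass to the imaginary axis, so only $o(1/a)$ of these points $iaj$ lie within distance $a$ of an eigenvalue. Summing over the others, we have

$$a\sum_j\log|iaj-\zeta|=\int_I\log|it-\zeta|\,dt+o(1),$$

uniformly over the eigenvalues $\zeta$. The integral is continuous in $\zeta$. Averaging over the eigenvalues, we get $a\sum_jp_a(iaj)\to\int_I\Lambda_{[0,1]}(it)\,dt$. Since $\Lambda_{[0,1]}$ is continuous and positive at $i/2$, this contradicts (6.1) for small $\tau$. Hence the hypothesis on $\mathcal L$ in Theorem 1.4 cannot be omitted.
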